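\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{\rm\bf Theorem}[section]
\newtheorem{prop}[thm]{\rm\bf Proposition}
\newtheorem{cor}[thm]{\rm\bf Corollary}
\newtheorem{rem}[thm]{\rm\bf Remark}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\bf Two-sided bounds for the decay of the minimum null-control energy
for linear equations with point-wise delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate how fast the minimum energy $V_T$ of null controls decreases with the control
time $T$. For scalar linear equations of retarded or neutral type with $N$ point-wise
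delays, the largest being $1$, and for $S>1$, $T>S+1$, we prove that the supremum of
$(V_T-V_\infty)/(V_S-V_\infty)$ over all coefficients, delays and initial states lies
between $\tanh^2(N\alpha)$ and $\tanh^2(CN\alpha)$. Here $\tanh^2\alpha=S/(T-1)$ and $C$ is
an absolute constant. In particular, this supremum is of order $\min\{1,N^2S/T\}$.
If $S<T<S+1$, every such equation has a state with $V_T=V_S>V_\infty$.
We also obtain the analogous two-sided bound for controllable single-input retarded systems
with one delay term, and an upper bound for all linear autonomous retarded and neutral
systems with point-wise state delays.
\end{abstract}

\section{Introduction}

Our main object is the scalar control equation
\begin{equation}\label{eq_scalar}
\dot x(t)+\sum_{k=1}^N d_k\dot x(t-r_k)=\sum_{k=0}^N a_kx(t-r_k)+u(t),\quad t\ge0,
\end{equation}
with delays $0=r_0<r_1<\ldots<r_N=1$ and real coefficients, $d_N^2+a_N^2\ne0$.
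Along with it we treat the systems with one delay term
\begin{equation}\label{eq_one}
\dot x(t)=Ax(t-1)+bu(t),\qquad x(t)\in\mathbb{R}^n,\quad u(t)\in\mathbb{R},
\end{equation}
where the pair $(A,b)$ is controllable. Both are particular cases of the system
\begin{equation}\label{eq_general}
\dot x(t)+\sum_{k=1}^N D_k\dot x(t-r_k)=\sum_{k=0}^N A_kx(t-r_k)+Bu(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$ and arbitrary constant real matrices.
The letter $n$ always stands for the dimension, so $n=1$ for (\ref{eq_scalar}).
An initial state $\varphi$ is a function from $W^{1,2}(-1,0)$ or, in the retarded case, an
element of $\mathbb{R}^n\times L^2(-1,0)$.

Let $\U_T(\varphi)$ be the set of admissible controls, i.e.\ of those $u\in L^2(0,T)$ for
which the trajectory issuing from $\varphi$ vanishes on $[T-1,T]$. The minimum energy
$$
V_T=V_T(\varphi)=\min\{\|u\|^2_{L^2(0,T)}:\ u\in\U_T(\varphi)\}
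$$
does not increase with $T$ and has a limit $V_\infty$. The optimal controls $\widehat u_T$
converge in $L^2(0,\infty)$ to a function $\widehat u_\infty$, and the excess energy
$V_T-V_\infty$ equals $\|\widehat u_T-\widehat u_\infty\|^2$.

Barkhayev \cite{Barkhayev} found $\widehat u_T$ explicitly for (\ref{eq_scalar}) and
(\ref{eq_one}) when $T=n+\varepsilon$ is slightly greater than the critical time $n$.
For the equation $\dot x(t)=a_1x(t-1)+u(t)$ he also stated two properties of the energy as a
function of time: it is strictly monotone, and $V_{1+\varepsilon}\le C_1^2/\varepsilon$ with a
constant depending on the data \cite[Remarks 3.3 and 3.4]{Barkhayev}.
We ask how far statements of this kind can be taken. If the control time is increased from
$S$ to $T$, what part of the excess energy is certain to be saved?

Null-controllability of time-delay systems is a classical subject, see
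\cite{Colonius,OlbrotPandolfi,RSB}. The equality $V_\infty=0$, known as null-controllability
with vanishing energy, was characterized in spectral terms for wide classes of
infinite-dimensional systems in \cite{PZ,PPZ}. The behavior of minimum norm controls of a
fixed linear system as $T\to\infty$ was studied in \cite{CarjaLazu}. The closest
quantitative results known to us are the inequalities of Tur\'an, Hal\'asz and K\'os for
exponential sums, see \cite{Turan,Kos,Erdelyi}. They are related to our question by duality,
but their constants grow with the number of exponentials, which for a time-delay equation is
infinite. Moreover, infinitely many characteristic roots of a neutral equation may approach
the imaginary axis from both sides. We are not aware of an earlier estimate for time-delay
equations that is independent of the coefficients.

We show that such an estimate exists and find it up to an absolute constant. For $S>n$ and
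$T>S+n$ define $\alpha>0$ by
\begin{equation}\label{eq_alpha}
\tanh^2\alpha=\frac{S}{T-n}.
\end{equation}
The main result (Theorems \ref{thm_upper} and \ref{thm_lower_scalar}) is the inequality
\begin{equation}\label{eq_main}
\tanh^2(N\alpha)\ \le\ \sup\frac{V_T-V_\infty}{V_S-V_\infty}\ \le\ \tanh^2(CN\alpha),
\end{equation}
where $C$ is an absolute constant and the supremum is taken over all equations
(\ref{eq_scalar}) with $N$ delays and all states with $V_\infty<V_S<\infty$. No stability is
assumed in the upper bound, while the lower bound holds already in the class of exponentially
stable retarded equations with smooth initial states. We do not determine the best value
of~$C$.

By (\ref{eq_main}) the supremum is of order $\min\{1,N^2S/T\}$. Thus a time of order $N^2S$ is
always sufficient, and in the worst case necessary, to remove one half of the excess energy.
At the other end, when $L=T-S-1\in(0,S]$, the guaranteed relative saving lies between two
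powers of $L/(2S)$ with exponents proportional to $N$. The restriction on $T$ is essential:
if $S<T<S+1$, then every equation (\ref{eq_scalar}) has a smooth state with
$V_T=V_S>V_\infty$ (Theorem \ref{thm_plateau}). So the strict monotonicity stated in
\cite{Barkhayev} has exceptions, and (\ref{eq_main}) is what replaces it.

For the systems (\ref{eq_one}) we prove (\ref{eq_main}) with $n$ in place of $N$
(Theorems \ref{thm_upper} and \ref{thm_lower_one}). The upper bound, with $N$ replaced by a
number depending only on $n$ and $N$, holds for every system (\ref{eq_general}) and every
state which is null-controllable at time $S$. For this last class we do not claim that the
dependence on $n$ and $N$ is optimal.

The plan is the following. In Section~2 we describe the admissible controls and reduce the
question to a scalar approximation problem. Section~3 contains the upper bound. In Section~4
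we construct the examples, first with one delay term and then with $N$ delays. In Section~5
we derive a Tur\'an type inequality for the characteristic space.

\section{Admissible controls}

Controls are extended by zero, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. We allow
complex controls. This does not change $V_T$ for a real state, since the real part of an
admissible control is admissible. The letter $C$ denotes absolute constants, $C\ge1$, which may
change from line to line. By $\D_\tau$ we denote the smooth functions on $\mathbb{R}$ supported
in $[0,\tau]$. The Laplace transform $\Lap$ identifies $L^2(0,\infty)$ with the Hardy space
$H^2$ of $\mathbb{C}_+=\{\re s>0\}$. The transforms of $u,x,q$ are written $U,X,Q$.

Consider the smooth functions on $\mathbb{R}$ which vanish for $t\le0$ and, for some $a$, have
all derivatives $O(\e^{at})$. If $\Phi$ is analytic and of polynomial growth in some right
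half-plane, then $\Phi(\partial)v=\Lap^{-1}(\Phi\,\Lap v)$ is an operator on this space. Such
operators multiply as their symbols do. They are causal: if $v=0$ for $t\le\tau$, then the
same is true of $\Phi(\partial)v$. Also
\begin{equation}\label{eq_shift}
\Phi(\partial)(\e^{\zeta t}v)=\e^{\zeta t}\,\Phi(\partial+\zeta)v,\qquad\zeta\in\mathbb{C}.
\end{equation}

A quasi-polynomial is a finite sum $P(s)=\sum_jp_j(s)\e^{-\tau_js}$ with distinct real $\tau_j$
and non-zero complex polynomials $p_j$. Its degree is $\sum_j(\deg p_j+1)-1$. In this case
$P(\partial)q=\sum_jp_j(\frac{\rm d}{{\rm d}t})q(t-\tau_j)$, which makes sense for any
distribution $q$. The characteristic matrix and the characteristic function of
(\ref{eq_general}) are
$$
\Delta(s)=sI+s\sum_{k=1}^ND_k\e^{-r_ks}-\sum_{k=0}^NA_k\e^{-r_ks},\qquad
\delta(s)=\det\Delta(s).
$$
The function $\delta$ is a quasi-polynomial with $0\le\tau_j\le n$ and $\deg p_j\le n$, and
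$\delta(s)\sim s^n$ as $s\to+\infty$.

Let $S\ge1$ and $\U_S(\varphi)\ne\emptyset$. The closed subspaces $\U_T(0)$ increase with $T$,
and $\U_T(\varphi)=\widehat u_S+\U_T(0)$ for $T\ge S$. Let $f$ be the orthogonal projection of
$\widehat u_S$ onto $\U_\infty=\overline{\bigcup_T\U_T(0)}$. Then
$\widehat u_T\to\widehat u_\infty=\widehat u_S-f$, and by the Pythagorean theorem
\begin{equation}\label{eq_excess}
V_S-V_\infty=\|f\|^2,\qquad V_T-V_\infty=\dist^2(f,\U_T(0)).
\end{equation}

\paragraph{Scalar equations and systems with one delay term.}

We shall solve equations backwards in time. Let $P$ be a real quasi-polynomial, let $\tau_*$ be
the largest of its $\tau_j$, and let a real $g\in C^\infty(\mathbb{R})$ vanish for $t\ge S$.
Then
\begin{equation}\label{eq_backward}
P(\partial)q=g\ \mbox{ for some real } q\in C^\infty(\mathbb{R})
\mbox{ vanishing for } t\ge S-\tau_* .
\end{equation}
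Indeed, write $P=P_*+P_1$, where $P_*$ is the term containing $\e^{-\tau_*s}$. On smooth
functions vanishing near $+\infty$ the operator $P_*(\partial)$ is inverted by solving an
ordinary differential equation. The operator $K=-P_*(\partial)^{-1}P_1(\partial)$ moves the
right end of the support to the left by at least a fixed amount. Hence the series
$q=\sum_{j\ge0}K^jP_*(\partial)^{-1}g$ is locally finite and gives the solution.

\begin{prop}\label{prop_admissible}
For the equation (\ref{eq_scalar}) and the system (\ref{eq_one}) the following holds.

(a) $\U_T(0)=\{\delta(\partial)q:\ q\in W_0^{n,2}(0,T-n)\}$ for $T>n$.

(b) Let $S>n$, and in the case of (\ref{eq_one}) let $\det A\ne0$. If a real
$g\in C^\infty(\mathbb{R})$ vanishes for $t\ge S$, then $g|_{(0,S)}\in\U_S(\varphi)$ for some
smooth real state $\varphi$.
\end{prop}
\begin{proof}
For (\ref{eq_scalar}) assertion (a) holds with $q=x$. The system (\ref{eq_one}) in a suitable
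basis reads
$$
\dot x_1(t)=-\sum_{k=1}^nc_kx_k(t-1)+u(t),\qquad \dot x_{k+1}(t)=x_k(t-1),\quad 1\le k<n,
$$
so that $\delta(s)=s^n+\sum_kc_ks^{n-k}\e^{-ks}$ with $c_n=(-1)^n\det A$. Its solutions on the
whole line are
\begin{equation}\label{eq_flat}
x_k(t)=q^{(n-k)}(t-k+1),\qquad u=\delta(\partial)q,
\end{equation}
where $q(t)=x_n(t+n-1)$. If $x=0$ for $t\le0$, then $x_k=0$ for $t\le k-1$. Therefore $x$ is a
$W^{1,2}$ function supported in $[0,T-1]$ if and only if $q\in W_0^{n,2}(0,T-n)$.

To get (b) apply (\ref{eq_backward}) to $P=\delta$, for which $\tau_*=n$. The trajectory
(\ref{eq_flat}) vanishes for $t\ge S-1$, and we take $\varphi=x|_{[-1,0]}$.
\end{proof}

\paragraph{The outer part of the characteristic function.}

From now on $\nu\ge1$ is any integer such that $\delta$ is a product of quasi-polynomials whose
degrees add up to at most $\nu$. One may take
\begin{equation}\label{eq_nu}
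\nu=2N+1\ \mbox{ for (\ref{eq_scalar})},\qquad \nu=2n\ \mbox{ for (\ref{eq_one})},\qquad
\nu=(n+1)\binom{n+N}{N}\ \mbox{ for (\ref{eq_general})}.
\end{equation}
In the second case $\delta(s)=\prod_j(s-\mu_j\e^{-s})$, where $\mu_j$ are the eigenvalues of
$A$. In the third case each $\tau_j$ is a sum of $n$ numbers taken from $r_0,\ldots,r_N$.

The number $\nu$ enters only through the Tur\'an--Nazarov inequality
\cite[Theorem~I]{Nazarov}: if $p$ is a linear combination of $\mu+1$ functions
$\e^{i\omega\xi}$ with real $\omega$, $I\subset\mathbb{R}$ is a bounded interval and
$E\subset I$ has positive measure, then
\begin{equation}\label{eq_TN}
\sup_I|p|\le\left(\frac{C|I|}{|E|}\right)^{\mu}\sup_E|p|.
\end{equation}
Letting frequencies merge, we obtain (\ref{eq_TN}) for $p(\xi)=P(i\xi)$, where $P$ is any
quasi-polynomial of degree $\mu$. We use it through its known consequence, a bound for the
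mean oscillation of $\log|p|$.

The function $\delta(s)/(s+1)^n$ is bounded in $\mathbb{C}_+$. Let $\beta$ be its inner factor
(see \cite[Ch.~II]{Garnett}) and write
$$
\delta=\beta F,
$$
so that $F(s)/(s+1)^n$ is a bounded outer function. If $\delta$ has no zeros in $\mathbb{C}_+$,
we may take $\beta=1$ and $F=\delta$. Indeed, a singular factor is excluded by the analyticity
of $\delta$ on the imaginary axis and by $\delta(s)\sim s^n$.

\begin{prop}\label{prop_outer}
The function $F$ is entire and is the Laplace transform of a distribution supported in $[0,n]$.
There is an integer $M$, $1\le M\le C\nu$, such that $F$ and $\ell=F'/F$ satisfy
\begin{gather}
|\ell(s)|\le\frac{M}{\re s},\qquad \re\ell(s)\ge-\frac n2,\qquad s\in\mathbb{C}_+,
\label{eq_ell}\\
|F(s')|\le\left(1+\frac{|s-s'|}{\sqrt{\re s\,\re s'}}\right)^{2M}|F(s)|,
\qquad s,s'\in\mathbb{C}_+,\label{eq_harnack}\\
|F(s)|\le\e^{n\sigma}|F(s+2\sigma)|,\qquad\sigma>0,\quad\re s\ge-\sigma.\label{eq_quotient}
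\end{gather}
\end{prop}
\begin{proof}
Since $\delta$ is analytic across the imaginary axis, so is $\beta$, and the formula
$1/\beta(s)=\overline{\beta(-\bar s)}$ continues $1/\beta$ analytically to the left half-plane.
Thus $F$ is entire and $\overline{F(-\bar s)}=\delta(-s)\beta(s)$. It follows that
$\e^{-ns}\overline{F(-\bar s)}/(s+1)^n$ is bounded and analytic in $\mathbb{C}_+$. It has the
same boundary modulus as the outer function $F(s)/(s+1)^n$, hence
\begin{equation}\label{eq_reflection}
|F(-\bar s)|\le\e^{n\re s}|F(s)|,\qquad s\in\mathbb{C}_+.
\end{equation}
So $F(s)=O\big((1+|s|)^n\e^{n\max(0,-\re s)}\big)$ in the whole plane, and the
Paley--Wiener--Schwartz theorem gives the first assertion.

Differentiating the integral representation of an outer function we get
$$
\ell(s)=-\frac1\pi\int_{\mathbb{R}}\frac{\log|\delta(i\xi)|}{(s-i\xi)^2}\dd\xi .
$$
This is additive with respect to the factors of $\delta$, and the kernel has zero integral.
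Factors of degree $0$ contribute nothing. Let $P$ be a factor of degree $\mu\ge1$. Put
$\sigma=\re s$, $I_j=\{\xi:|\xi-\im s|\le2^j\sigma\}$ and $h_j=\sup_{I_j}\log|P(i\xi)|$,
$j\ge0$. By (\ref{eq_TN}),
$$
0\le h_j-h_0\le\mu\log(C2^j),\qquad
|\{\xi\in I_j:\ \log|P(i\xi)|\le h_j-t\}|\le C\e^{-t/\mu}|I_j|.
$$
Hence $\int_{I_j}\big|\log|P(i\xi)|-h_0\big|\dd\xi\le C\mu(j+1)2^j\sigma$. On
$I_j\setminus I_{j-1}$, where $I_{-1}=\emptyset$, the modulus of the kernel is at most
$4^{1-j}\sigma^{-2}$. Subtracting $h_0$ and summing over $j$, we see that $P$ contributes at most
$C\mu/\sigma$. This proves the first inequality in (\ref{eq_ell}).

Consequently $\log|F|$ is $M$-Lipschitz with respect to the hyperbolic metric
$|{\rm d}s|/\re s$. The distance between $s$ and $s'$ in this metric is $2\arsinh(y/2)$, where
$y=|s-s'|/\sqrt{\re s\,\re s'}$, and it does not exceed $2\log(1+y)$. This is
(\ref{eq_harnack}). In particular, $1/F$ has polynomial growth in every half-plane
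$\re s\ge\sigma>0$.

The quotient $F(s)/F(s+2\sigma)$ is therefore analytic and of polynomial growth for
$\re s\ge-\sigma$. On the line $\re s=-\sigma$ its modulus is at most $\e^{n\sigma}$ by
(\ref{eq_reflection}), and (\ref{eq_quotient}) follows from the Phragm\'en--Lindel\"of
principle. Taking logarithms in (\ref{eq_quotient}), dividing by $\sigma$ and letting
$\sigma\to0$, we obtain the second inequality in (\ref{eq_ell}).
\end{proof}

\paragraph{Systems of the general form.}

We compare the control problem with the scalar approximation problem
\begin{equation}\label{eq_kappa}
\kappa(S,T)=\sup_{g\in L^2(0,S),\ \|g\|=1}\ \ \inf_{q\in\D_{T-n}}\|g-F(\partial)q\|.
\end{equation}
This is a continuous analogue of the problem of optimal polynomial approximants, see
\cite{BCLSS}.

\begin{prop}\label{prop_reduction}
Let $T>S\ge n$ and let a state of the system (\ref{eq_general}) be null-controllable at time
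$S$. Then
$$
V_T-V_\infty\le\kappa(S,T)^2\,(V_S-V_\infty).
$$
If $\delta$ has no zeros in $\mathbb{C}_+$, then $V_\infty=0$.
\end{prop}
\begin{proof}
The subspace $\mathcal{M}=\Lap\,\U_\infty\subset H^2(\mathbb{C}^m)$ is invariant under
multiplication by $\e^{-\tau s}$, $\tau\ge0$. By Lax's theorem \cite{Lax},
$\mathcal{M}=\Theta H^2(\mathbb{C}^k)$, where $\Theta$ is a bounded analytic $m\times k$ matrix
function whose boundary values are isometric almost everywhere.

For $q\in(\D_\tau)^m$ the functions $X=(\adj\Delta)BQ$ and $U=\delta Q$ satisfy $\Delta X=BU$
and are transforms of smooth functions with compact support in $[0,\infty)$. Thus
$\delta Q\in\mathcal{M}$. As $\tau$ and $q$ vary, the functions $(s+1)^nQ$ form a dense subset
of $H^2(\mathbb{C}^m)$, because $(1-\partial)^nw=0$ has no non-zero solutions in
$L^2(0,\infty)$. Since $F/(s+1)^n$ is outer, we conclude that
$\beta H^2(\mathbb{C}^m)\subset\mathcal{M}$. If $\beta=1$, this gives $V_\infty=0$. In general it
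shows that $k=m$ and that the function $\Psi=\beta\Theta^*$, defined on the imaginary axis,
multiplies $H^2(\mathbb{C}^m)$ into itself. Note that $\Theta=\beta\Psi^*$ on the axis.

The Fourier multipliers $\Theta$ and $\Psi$ are causal. Hence their adjoints $\Theta^*$ and
$\Psi^*$ preserve, for each $\tau$, the class of functions from $L^2(\mathbb{R})$ vanishing for
$t>\tau$. The function $f$ in (\ref{eq_excess}) is given by $\Lap f=\Theta\,\Lap g$, where
$\Lap g$ is the projection of $\Theta^*\Lap\widehat u_S$ onto $H^2(\mathbb{C}^m)$. Therefore $g$
is supported in $[0,S]$ and $\|g\|^2=V_S-V_\infty$.

We claim that for $q\in(\D_{T-n})^m$ the function $U=\Theta FQ\in H^2(\mathbb{C}^m)$ is the
transform of a control from $\U_T(0)$. On the axis $U=\Psi^*\delta Q$, so $u=0$ for $t>T$. Define
on the axis
$$
X=(\adj\Delta)B\Psi^*Q,
$$
so that $\Delta X=BU$. The delays in $\adj\Delta$ do not exceed $n-1$, hence $x=0$ for
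$t\ge T-1$. It remains to check that $x=0$ for $t\le0$. The multiplier
$Z=(s+1)^{-n}\bar\beta(\adj\Delta)B$ is bounded on the axis. If $u_1\in\U_{T_1}(0)$ has the
trajectory $x_1$, then $ZU_1=(s+1)^{-n}FX_1\in H^2(\mathbb{C}^n)$. By continuity
$Z\mathcal{M}\subset H^2(\mathbb{C}^n)$. In particular,
$$
(s+1)X=Z\,\Theta\,(s+1)^{n+1}Q\in H^2(\mathbb{C}^n).
$$
So $x\in W^{1,2}(\mathbb{R})$ vanishes for $t\le0$, and the claim is proved.

Now (\ref{eq_excess}) gives
$V_T-V_\infty\le\inf_q\|\Theta(\Lap g-FQ)\|^2=\inf_q\|g-F(\partial)q\|^2$, and it suffices to
apply (\ref{eq_kappa}) to each component of $g$.
\end{proof}

\section{Minimum energy problem: the upper bound}

In this section $S\ge n$ is fixed and we estimate $\kappa(S,T)$. The exact solution
$F(\partial)^{-1}g$ of the approximation problem has, in general, unbounded support and must be
cut off. For short times this is all we do. For long times we first replace $1/F(s)$ by
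$1/F(s+2\sigma)$, which is the half-plane form of the dilation used in the study of cyclic
vectors, see e.g.\ \cite{BrownShields}.

If $\Phi$ is bounded and analytic for $\re s\ge a>0$, then $v\mapsto\Phi(\partial)v|_{(0,S)}$
extends to a bounded operator $[\Phi]$ on $L^2(0,S)$. By causality
$[\Phi_1\Phi_2]=[\Phi_1][\Phi_2]$, and the Plancherel theorem on the line $\re s=a$ gives
\begin{equation}\label{eq_compression}
\|[\Phi]\|\le\e^{aS}\sup_{\re s\ge a}|\Phi(s)|.
\end{equation}

\paragraph{The cost of a cut-off.}

\begin{prop}\label{prop_ell}
If $v\in\D_S$ and $\re\zeta=\sigma>0$, then
$\|\ell(\partial+\zeta)v\|\le8M\sqrt{S/\sigma}\,\|v\|$.
\end{prop}
\begin{proof}
For $\sigma S\ge1$ this follows from $|\ell(s+\zeta)|\le M/\sigma$. Let $\sigma S<1$, and put
$$
p(s)=\ell(s+\zeta)+\frac n2,\qquad p_0=\frac{2M}{\sigma},\qquad Y=\frac{p}{p_0+p}.
$$
Since $n\le S<1/\sigma$, (\ref{eq_ell}) gives $\re p\ge0$ and $|p|\le p_0$ for $\re s\ge0$.
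Hence $|Y|^2\le\re Y$ and $|p|\le2p_0|Y|$ there. For $\re s\ge1/S$ we have $|p|\le2MS$, so that
$|Y|\le\sigma S$. By the Plancherel theorem and (\ref{eq_compression}) with $a=1/S$,
$$
\|Y(\partial)v\|^2\le\re\langle Y(\partial)v,v\rangle=\re\langle[Y]v,v\rangle
\le\e\,\sigma S\|v\|^2 .
$$
Thus $\|p(\partial)v\|\le4\sqrt{\e}\,M\sqrt{S/\sigma}\,\|v\|$. It remains to note that
$n/2\le\frac12\sqrt{S/\sigma}$.
\end{proof}

\begin{prop}\label{prop_cutoff}
For any $\tau\ge S$ and $\lambda>0$ there is a function $\chi\in C_c^\infty(\mathbb{R})$, equal to
$1$ on $[0,\tau]$ and to $0$ on $[\tau+\lambda,\infty)$, with the following property. For all
$\sigma>0$ and $v\in\D_S$ the function
$$
r=F(\partial+\sigma)\big(\chi\cdot F(\partial+\sigma)^{-1}v\big)-v
$$
vanishes for $t\le\tau$ and satisfies
\begin{equation}\label{eq_cutoff}
\|r\|\le\frac{160M^2}{\lambda}\sqrt{\frac S\sigma}
\left(1+\frac{10M}{\lambda\sigma}\right)^{2M}\|v\|.
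\end{equation}
\end{prop}
\begin{proof}
We use the standard cut-off with finitely many controlled derivatives
\cite[Sect.~1.3--1.4]{Hormander}. Let $a=\lambda/(10M)$. Convolve the indicator of
$[-\lambda/2,\tau+\lambda/2]$ with $2M+2$ copies of the uniform probability density on $[-a,a]$
and with one smooth probability density supported in $[-a,a]$. Since $(2M+3)a\le\lambda/2$, the
result $\chi$ takes the required values. Moreover,
$$
\chi(t)=\int_{\mathbb{R}}\e^{i\eta t}\psi(\eta)\dd\eta,\qquad
|\psi(\eta)|\le\frac{\min\{1,|a\eta|^{-2M-2}\}}{\pi|\eta|},
$$
with a Schwartz function $\psi$. Hence $\int|\psi||\eta|^k\dd\eta\le2a^{-k}$ for
$1\le k\le2M+1$, and by the binomial formula
\begin{equation}\label{eq_moments}
\int_{\mathbb{R}}|\psi(\eta)|\,|\eta|\left(1+\frac{|\eta|}\sigma\right)^{2M}\dd\eta
\le\frac2a\left(1+\frac1{a\sigma}\right)^{2M}.
\end{equation}

The function $F(\partial+\sigma)^{-1}v$ vanishes for $t\le0$, so $r=0$ for $t\le\tau$ by
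causality. All derivatives of this function belong to $L^2$, and we may apply
$F(\partial+\sigma)$ under the integral representing $\chi$. Using (\ref{eq_shift}) and
$\chi v=v$ we get
$$
r=\int_{\mathbb{R}}\psi(\eta)\,\e^{i\eta t}\,(R_\eta(\partial)-1)v\dd\eta,\qquad
R_\eta(s)=\frac{F(s+\sigma+i\eta)}{F(s+\sigma)}.
$$
Here $R_\eta(s)-1=i\int_0^\eta R_\theta(s)\,\ell(s+\sigma+i\theta)\dd\theta$, and
$|R_\theta|\le(1+|\theta|/\sigma)^{2M}$ on the imaginary axis by (\ref{eq_harnack}). By
Proposition \ref{prop_ell},
$$
\|(R_\eta(\partial)-1)v\|\le|\eta|\left(1+\frac{|\eta|}\sigma\right)^{2M}
8M\sqrt{\frac S\sigma}\,\|v\|,
$$
and (\ref{eq_cutoff}) follows from (\ref{eq_moments}).
\end{proof}

\paragraph{The estimate of the energy.}

\begin{thm}\label{thm_upper}
Let $S\ge n$, $T>S+n$, and let $\alpha$ be given by (\ref{eq_alpha}). Then
$\kappa(S,T)\le\tanh(C\nu\alpha)$ with an absolute constant $C$. Consequently, for every system
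(\ref{eq_general}) and every state null-controllable at time $S$,
\begin{equation}\label{eq_upper}
V_T-V_\infty\le\tanh^2(C\nu\alpha)\,(V_S-V_\infty),
\end{equation}
where $\nu$ may be taken from (\ref{eq_nu}).
\end{thm}
\begin{proof}
Put $L=T-n-S>0$, so that $\sinh^2\alpha=S/L$. For $g$ from a dense subset of $L^2(0,S)$ we shall
find $q\in\D_{S+L}$ such that
\begin{equation}\label{eq_goal}
F(\partial)q=g\ \mbox{ on }(0,S),\qquad\|F(\partial)q\|_{L^2(S,\infty)}\le K\|g\|,
\qquad K=\sinh(CM\alpha).
\end{equation}
This is sufficient. Indeed, for $\theta=1/(1+K^2)$ we then have
$$
\|g-\theta F(\partial)q\|^2\le\big((1-\theta)^2+\theta^2K^2\big)\|g\|^2
=\tanh^2(CM\alpha)\|g\|^2,
$$
and it remains to use $M\le C\nu$ and Proposition \ref{prop_reduction}.

\smallskip
{\em The case $L\le S$.} Let $g\in\D_S$. Take $\chi$ from Proposition \ref{prop_cutoff} with
$\tau=S$, $\lambda=L$, and put
$$
q=\chi\cdot F(\partial)^{-1}g,\qquad\sigma=M/S .
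$$
By (\ref{eq_shift}), $F(\partial)q-g=\e^{\sigma t}r$, where $r$ corresponds to
$v=\e^{-\sigma t}g$. This function vanishes for $t\le S$. By Proposition \ref{prop_outer} it also
vanishes for $t\ge T$, and $T\le3S$. Hence (\ref{eq_cutoff}) gives
$$
\|F(\partial)q-g\|\le160\,\e^{3M}M^{3/2}\,\frac SL\left(1+\frac{10S}L\right)^{2M}\|g\|
\le\left(\frac{CS}L\right)^{3M}\|g\|.
$$
Since $S/L\le\e^{2\alpha}$ and $\alpha\ge\arsinh1>1/2$, we obtain (\ref{eq_goal}).

\smallskip
{\em The case $L>S$.} Put
$$
\sigma=\frac{10M}L,\qquad\gamma=M\sqrt{\frac SL},\qquad G(s)=\frac{F(s)}{F(s+2\sigma)}.
$$
Here $\gamma=M\sinh\alpha\le2M\alpha$, because $\sinh\alpha<1$. In $\mathbb{C}_+$ we have
$1/G=\e^{\Lambda}$, where
$$
\Lambda(s)=\int_0^{2\sigma}\ell(s+y)\dd y,\qquad|\Lambda(s)|\le\frac{2\sigma M}{\re s}.
$$
For $k\ge1$ the inequality (\ref{eq_compression}) with $a=k/S$ gives
$\|[\Lambda^k]\|\le(20\e\gamma^2/k)^k$. As $(2k)!\le(2k)^kk!$, the inverse
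$[G]^{-1}=\sum_k[\Lambda^k]/k!$ satisfies
$$
\|[G]^{-1}\|\le\sum_{k\ge0}\frac{(40\e\gamma^2)^k}{(2k)!}\le\cosh(11\gamma).
$$
Further, $n\sigma\le S\sigma\le10\min\{\gamma,\gamma^2\}\le25\log\cosh\gamma$. Using
$\cosh a\cosh b\le\cosh(a+b)$ for $a,b\ge0$, we conclude that
\begin{equation}\label{eq_vg}
\e^{n\sigma}\|v\|\le\cosh(36\gamma)\|g\|,\qquad\mbox{where }\ g=[G]v,\quad v\in\D_S .
\end{equation}
Such functions $g$ are dense in $L^2(0,S)$, because $[G]$ is invertible.

Take $\chi$ from Proposition \ref{prop_cutoff} with $\tau=S+L/2$, $\lambda=L/2$, and put
$$
q=\chi\cdot F(\partial+2\sigma)^{-1}v,\qquad\rho=F(\partial+2\sigma)q-v .
$$
By (\ref{eq_shift}), $\e^{\sigma t}\rho$ is the function $r$ of that proposition constructed for
$\sigma$ and $\e^{\sigma t}v$. Therefore $\rho=0$ for $t\le\tau$, and
$$
\|\rho\|\le\e^{-\sigma\tau}\,\frac{320M^2}L\sqrt{\frac{SL}{10M}}\;9^M\,\e^{\sigma S}\|v\|
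=\frac{320}{\sqrt{10}}\sqrt M\,(9\e^{-5})^M\gamma\|v\|\le7\gamma\|v\|.
$$
Now $F(\partial)q=G(\partial)v+G(\partial)\rho$, and on $(0,S)$ this function equals $g$. By
(\ref{eq_quotient}) the norm of $G(\partial)$ in $L^2(0,\infty)$ is at most $\e^{n\sigma}$. So
(\ref{eq_vg}) yields
$$
\|G(\partial)v\|^2_{L^2(S,\infty)}=\|G(\partial)v\|^2-\|g\|^2\le\sinh^2(36\gamma)\|g\|^2
$$
and $\|G(\partial)\rho\|\le7\gamma\cosh(36\gamma)\|g\|$. Since
$\sinh(36\gamma)+7\gamma\cosh(36\gamma)\le\sinh(43\gamma)$, we again arrive at (\ref{eq_goal}).
\end{proof}

\begin{rem}\label{rem_forms}
Under the assumptions of Theorem \ref{thm_upper},
$$
\|\widehat u_T-\widehat u_\infty\|\le C\nu\sqrt{\frac S{T-n}}\;\|\widehat u_S\|,\qquad
V_T-V_\infty\le\sinh^2(C\nu\alpha)\,(V_S-V_T).
$$
\end{rem}
The first inequality follows from the concavity of $\tanh$. It is the counterpart, for large
$\varepsilon=T-n$, of the bound $C_1/\sqrt\varepsilon$ from \cite{Barkhayev}. For
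(\ref{eq_scalar}) and (\ref{eq_one}) with $S$ close to $n$, the control $\widehat u_S$ is given by
the formulas of that paper. The second inequality is a rearrangement of (\ref{eq_upper}). It
shows that the energy strictly decreases on every time interval longer than $n$, unless it has
already reached its limit.

\section{Minimum energy problem: the lower bounds}

We begin with the time intervals shorter than $n$, on which no saving can be guaranteed.

\begin{thm}\label{thm_plateau}
Consider any equation (\ref{eq_scalar}), or any system (\ref{eq_one}) with $\det A\ne0$. If
$n<S<T<S+n$, then there is a smooth real state for which $V_T=V_S>V_\infty$.
\end{thm}
\begin{proof}
Take a real non-zero $h\in C_c^\infty(T-n,S)$. For $P(s)=\delta(-s)$ we have $\tau_*=0$, so by
(\ref{eq_backward}) there is a smooth real $w$ which vanishes for $t\ge S$ and satisfies
$\delta(-\partial)w=h$. By Proposition \ref{prop_admissible}(b), $u=w|_{(0,S)}$ belongs to
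$\U_S(\varphi)$ for a smooth state $\varphi$. For $q\in W_0^{n,2}(0,S)$ integration by parts gives
$$
\int_0^\infty u\cdot\delta(\partial)q\dd t=\int_0^Shq\dd t .
$$
This is zero if $q$ is supported in $[0,T-n]$, and is not zero for $q=h$. Thus $u$ is orthogonal
to $\U_T(0)$ but not to $\U_{S+n}(0)$. Hence $V_S=V_T=\|u\|^2>V_{S+n}\ge V_\infty$.
\end{proof}

For $T>S+n$ the examples are close to equations with a root of high multiplicity at the origin.
For the latter, the controls from $\U_T(0)$ are orthogonal to polynomials. We therefore need a
polynomial concentrated near an endpoint of an interval.

\begin{prop}\label{prop_polynomial}
Let $k\ge1$, $0<S<R$, and let $\alpha_R>0$ be defined by $\tanh^2\alpha_R=S/R$. There is a real
polynomial $w$ of degree $k-1$ such that
$$
\|w\|_{L^2(0,S)}\ge\tanh(k\alpha_R)\,\|w\|_{L^2(0,R)} .
$$
\end{prop}
\begin{proof}
Let $\mathsf{P}_j$ and $\mathsf{T}_j$ be the Legendre and the Chebyshev polynomials. The
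polynomial $p=k^{-1}\sum_{j<k}(2j+1)\mathsf{P}_j$ satisfies $p(1)=k$ and $\int_{-1}^1p^2=2$. It is
the Jacobi polynomial $P_{k-1}^{(1,0)}$, see \cite[(4.5.3)]{Szego}. The hypergeometric
representation \cite[(4.21.2)]{Szego} gives
$$
p(1+2y)=k\sum_{j<k}c_jy^j,\qquad
\mathsf{T}_k'(1+2y)=k^2\sum_{j<k}\frac{(2)_j}{(3/2)_j}\,c_jy^j,\qquad
c_j=\prod_{l=1}^j\frac{k^2-l^2}{l(l+1)},
$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. The factors in $c_j$ decrease with $l$, so
$c_lc_{j-l}\ge c_j$ for $0\le l\le j<k$. Also $(2)_j/(3/2)_j\le(2)_j/(1)_j=j+1$. Comparing the
coefficients we see that $p^2\ge\mathsf{T}_k'$ on $[1,\infty)$. Therefore
$$
\int_1^{\cosh2\alpha_R}p^2\ \ge\ \cosh(2k\alpha_R)-1=\sinh^2(k\alpha_R)\int_{-1}^1p^2 .
$$
The affine map which sends $R$ to $-1$ and $S$ to $1$ sends $0$ to $\cosh2\alpha_R$. The
composition of $p$ with this map is the required polynomial.
\end{proof}

\begin{prop}\label{prop_limit}
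Let $S>n$ and $T>S+n$. Let $\delta_j$ be the characteristic functions of a sequence of equations
(\ref{eq_scalar}), or of systems (\ref{eq_one}) with $\det A\ne0$. Assume that the operators
$\delta_j(\partial):W_0^{n,2}(0,T-n)\to L^2(0,T)$ converge in norm to an operator $J$ which is
bounded below. Assume also that the functions from the range of $J$ are supported in $[0,R]$,
$R>S$, and are orthogonal to all polynomials of degree less than $k$. Then
$$
\liminf_{j\to\infty}\ \sup_\varphi\frac{V_T(\varphi)}{V_S(\varphi)}\ge\tanh^2(k\alpha_R),
$$
where $\varphi$ runs over the smooth real states of the $j$-th equation with $0<V_S<\infty$.
\end{prop}
\begin{proof}
Take $w$ from Proposition \ref{prop_polynomial}, and let $g=w$ on $(0,S)$ and $g=0$ elsewhere.
For every $q$,
$$
\|g\|^2=\int_0^R(g-Jq)\,w\dd t\le\|g-Jq\|\,\|w\|_{L^2(0,R)} .
$$
So the distance from $g$ to the range of $J$ is at least $\tanh(k\alpha_R)\|g\|$. The orthogonal
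projection $J(J^*J)^{-1}J^*$ onto the range depends continuously on $J$. Hence, by Proposition
\ref{prop_admissible}(a), $\dist(g,\U_T(0))$ tends to that distance as $j\to\infty$. For a fixed
$j$ approximate $g$ in $L^2$ by a real $g_1\in C_c^\infty(0,S)$. By Proposition
\ref{prop_admissible}(b), $g_1\in\U_S(\varphi)$ for a smooth real $\varphi$. For this state
$V_S\le\|g_1\|^2$ and $V_T=\dist^2(g_1,\U_T(0))$, which proves the assertion.
\end{proof}

All the equations in the next two theorems are exponentially stable, so $V_\infty=0$ for them by
Proposition \ref{prop_reduction}.

\paragraph{Equations and systems with one delay term.}

\begin{thm}\label{thm_lower_one}
Let $S>n$ and $T>S+n$. The supremum of $V_T/V_S$ over the exponentially stable systems
(\ref{eq_one}) of dimension $n$ and their smooth states with $0<V_S<\infty$ is at least
$\tanh^2(n\alpha)$.
\end{thm}
\begin{proof}
Let $(A,b)$ be the companion pair of the polynomial $(z+\mu)^n$. Then
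$\delta(s)=(s+\mu\e^{-s})^n$. For $0<\mu<1$ the system is exponentially stable: a root with
$\re s\ge0$ would satisfy $|s|\le\mu$, and then $\re s=-\mu\re\e^{-s}<0$. As $\mu\to0$, the
operators $\delta(\partial)$ converge to $J=\partial^n$. Proposition \ref{prop_limit} applies with
$k=n$ and $R=T-n$.
\end{proof}

\paragraph{Retarded equations with several delays.}

Now the equation is of the first order, and the multiple root has to be produced by the delays
without creating unstable roots. Dominance of a root of maximal multiplicity was studied for two
delays in \cite{FMBCN}. Since we are free to choose the delays, we can treat any number of them
by separating their scales.

\begin{prop}\label{prop_multiple}
For every $k\ge1$ there are numbers $0<t_2<\ldots<t_k$ and real $b_1,\ldots,b_k$, with $b_l\ne0$
for $l\ge2$, such that
$$
P_k(s)=s-b_1-\sum_{l=2}^kb_l\e^{-t_ls}
$$
has a zero of multiplicity $k$ at the origin and no other zeros with $\re s\ge0$.
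\end{prop}
\begin{proof}
Put $t_0=t_1=0$, and let $f_l(s)$ be the divided difference of the function $t\mapsto\e^{-st}$ at
the nodes $t_0,\ldots,t_l$. Then $f_0=1$, $f_1=-s$, and $f_l(s)=(-s)^l/l!+O(s^{l+1})$ at the
origin. For $l\ge1$ the function $f_l$ is a real linear combination of
$s,1,\e^{-t_2s},\ldots,\e^{-t_ls}$ in which only the coefficient of $1$ can vanish. We choose the
nodes inductively so that $f_k(s)\ne0$ for $\re s\ge0$, $s\ne0$. Then $P_k$ is a multiple
of~$f_k$.

For $k=1$ there is nothing to prove. Let $f_k$ have this property. Its behavior at zero and at
infinity shows that for some $c\ge1$
$$
|f_l(s)|\le c\max\{1,|s|^{l-k}\}\,|f_k(s)|,\qquad l<k,\quad\re s\ge0,\quad s\ne0 .
$$
Fix $K>(k+1)2^kc$ and take $t_{k+1}=R\ge\max\{K,2t_k\}$. By Newton's interpolation formula,
\begin{equation}\label{eq_newton}
\omega_{k+1}f_{k+1}(s)=\e^{-Rs}-\sum_{l=0}^k\omega_lf_l(s),\qquad
\omega_l=\prod_{j<l}(R-t_j)\in[(R/2)^l,R^l].
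\end{equation}
If $\re s\ge0$ and $|s|\ge K/R$, then $\omega_l|f_l|\le2^kcK^{-1}\omega_k|f_k|$ for $l<k$, and
$|\e^{-Rs}|\le\omega_0f_0$. By the choice of $K$, the term $\omega_kf_k$ exceeds the sum of all the
others in modulus, so $f_{k+1}(s)\ne0$.

For the remaining $s$ put $s=z/R$, $|z|\le K$. As $R\to\infty$, the right-hand side of
(\ref{eq_newton}) converges locally uniformly in $z\in\mathbb{C}$ to
$$
\e^{-z}-\sum_{l=0}^k\frac{(-z)^l}{l!}=\frac{(-z)^{k+1}}{k!}\,\phi(z),\qquad
\phi(z)=\int_0^1(1-t)^k\e^{-zt}\dd t .
$$
All these functions vanish to order $k+1$ at $z=0$, so the convergence persists after division by
$z^{k+1}$. We have $\phi(0)>0$ and
$$
z\phi(z)=1-\int_0^1k(1-t)^{k-1}\e^{-zt}\dd t .
$$
The last integral has modulus less than $1$ for $\re z\ge0$, $z\ne0$. Thus $\phi$ has no zeros in
the compact set $\re z\ge0$, $|z|\le K$, and every sufficiently large $R$ is suitable.
\end{proof}

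\begin{thm}\label{thm_lower_scalar}
Let $N\ge1$, $S>1$ and $T>S+1$. The supremum of $V_T/V_S$ over the exponentially stable retarded
equations (\ref{eq_scalar}) with $N$ delays and their smooth states with $0<V_S<\infty$ is at
least $\tanh^2(N\alpha)$.
\end{thm}
\begin{proof}
Fix $\eta\in(0,1)$. For small $\epsilon>0$ the $N-1$ positive delays of
$P(s)=\epsilon^{-1}P_N(\epsilon s)$ are less than $\eta$. The operator $J=P(\partial)$ is bounded
below on $W_0^{1,2}(0,T-1)$ by Gronwall's inequality. The functions $Jq$ are supported in
$[0,T-1+\eta]$. Their transforms $PQ$ vanish to order at least $N$ at the origin, so they are
orthogonal to the polynomials of degree less than $N$.

For $\mu>0$ the number $c_\mu=\inf_{\re s\ge0}|P(s+\mu)|$ is positive. Choose
$0<\mu'<\min\{\mu,c_\mu\}$. Then
$$
\delta(s)=P(s+\mu)+\mu'\e^{-s}
$$
is the characteristic function of a retarded equation (\ref{eq_scalar}) with $N$ delays. It has
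no zeros with $\re s\ge0$, so the equation is exponentially stable. As $\mu\to0$, we have
$\delta(\partial)\to J$ in norm. We apply Proposition \ref{prop_limit} with $k=N$,
$R=T-1+\eta$, and then let $\eta\to0$.
\end{proof}

Together with Theorem \ref{thm_upper} this proves (\ref{eq_main}). The equations above depend on
$S$ and $T$, but the order $N^2/T$ is also attained by a single equation and a single state.

\begin{rem}
For every $N$ there is a retarded equation (\ref{eq_scalar}) with $N$ delays such that for every
state null-controllable at a time $S>1$
$$
V_\infty=0,\qquad
\liminf_{T\to\infty}TV_T\ge(N+1)^2\left(\int_0^S\widehat u_S\dd t\right)^2 .
$$
The right-hand side is positive for some smooth states.
\end{rem}
Indeed, rescale $P_{N+1}$ so that its largest delay is $1$. All admissible controls of a given
state then have the same moments of orders $0,\ldots,N$. Let $w(t)=p(1-2t/T)$, where $p$ is the
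polynomial from the proof of Proposition \ref{prop_polynomial} with $k=N+1$. Then
$\|w\|^2_{L^2(0,T)}=T$, so $TV_T\ge(\int_0^S\widehat u_Sw\dd t)^2$, and $w\to N+1$ uniformly on
$[0,S]$. The last assertion follows from Proposition \ref{prop_admissible}(b).

\section{The characteristic space}

The characteristic space $E_T$ of the equation (\ref{eq_scalar}) is the closed linear span in
$L^2(0,T)$ of the exponentials $\e^{\lambda t}$ with $\delta(\lambda)=0$. In the case of simple
roots it contains the time-reversed optimal controls \cite[Sect.~4]{Barkhayev}.

For a sum $f$ of $k$ exponentials with $\re\lambda\le0$, K\'os's inequality \cite{Kos} reads
$|f(T)|\le2kT^{-1/2}\|f\|_{L^2(0,T)}$; see \cite{Erdelyi} for better constants. Theorem
\ref{thm_upper} gives a similar statement for the infinite-dimensional space $E_T$, with the
number of delays in place of the number of exponentials.

\begin{cor}
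Let the equation (\ref{eq_scalar}) have no characteristic roots in $\mathbb{C}_+$, and let
$S\ge1$, $T>S+1$. If $f\in L^2(0,T)$ satisfies $\delta(\partial)f=0$ on $(1,T)$ in the sense of
distributions, in particular if $f\in E_T$, then
$$
\|f\|_{L^2(T-S,T)}\le\tanh(CN\alpha)\,\|f\|_{L^2(0,T)} .
$$
Consequently, for $T\ge3$,
$$
\|f\|_{L^2(T-1,T)}\le\frac{CN}{\sqrt T}\,\|f\|_{L^2(0,T)},\qquad
\|f\|_{L^2(0,T)}\le T^{CN}\|f\|_{L^2(0,2)} .
$$
\end{cor}
\begin{proof}
Here $F=\delta$. Put $w(t)=f(T-t)$, and let $g=\bar w$ on $(0,S)$ and $g=0$ elsewhere. The
assumption on $f$ means that $\int_0^Tw\cdot\delta(\partial)q\dd t=0$ for all $q\in\D_{T-1}$.
Hence
$$
\|g\|^2=\int_0^Tw\,(g-\delta(\partial)q)\dd t\le\|f\|_{L^2(0,T)}\,\|g-\delta(\partial)q\| .
$$
Taking the infimum over $q$ we get $\|g\|\le\kappa(S,T)\|f\|_{L^2(0,T)}$, and the first inequality
follows from Theorem \ref{thm_upper}. The second one is its case $S=1$. For the third one take
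$S=T-2$. Then $\|f\|_{L^2(0,T)}\le\cosh(CN\alpha)\|f\|_{L^2(0,2)}$ and
$\e^{\alpha}=\sqrt{T-2}+\sqrt{T-1}\le T$.
\end{proof}

\end{document}
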